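\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,framed}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\xc}{\bm{x}}
\newcommand{\zc}{\bm{z}}

\title{On Masked Pre-training and the Cancellation of Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked pre-training scores a model by how well it predicts hidden tokens from visible ones. Moreno-Mu\~noz, Recasens and Hauberg showed that these scores, added over all mask sizes, equal the log-marginal likelihood. Existing proofs average the chain rule over orderings, iterate over subset sizes, or integrate along a diffusion. This paper gives a direct proof. We expand the cumulative score in log-marginals and observe that the coefficients belonging to subsets of any intermediate size are equal and add up to zero. They therefore vanish, and only the log-marginal likelihood is left. The cancellation itself is classical. The simplification is to obtain it without the chain rule, induction or counting.
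\end{abstract}

\section{Introduction}

Masked pre-training (\textsc{mpt}) hides part of each observation and trains a model to predict what was hidden \citep{devlin2019}. Its objective is made of many small prediction problems, whereas the log-marginal likelihood (\textsc{lml}) judges the whole observation at once. The main result of \citet[Proposition~1]{moreno2023} is that the two agree exactly when the per-token \textsc{mpt} scores are added over all mask sizes.

Their proof, which follows \citet{fong2020}, writes the chain rule for all $D!$ orderings of the $D$ tokens and then counts terms to convert orderings into masks. Yet the identity mentions no ordering, and it can be stated without knowing how many masks there are. This raises a question: \emph{Can it be proved without ordering or counting anything?}

\textbf{In this paper}, we show that it can. We prove the full identity, observation by observation, for discrete or continuous tokens with arbitrary dependence. The proof consists of one display and one paragraph, and it invokes no earlier result.

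\textbf{Our proof} uses two facts: a conditional density is a ratio of marginals, and \emph{equal numbers that add up to zero are zero}. Collecting coefficients by subset is a standard device in cooperative game theory \citep{shapley1953,weber1988}, and the closest earlier proof of this identity is the induction of \citet[App.~A.3]{fong2020}. Sec.~\ref{sec:related} specifies what we borrow and which steps we remove.

\section{Masked pre-training}

An observation $\xc=(x_1,\dots,x_D)$ consists of \emph{tokens} indexed by $V=\{1,\dots,D\}$. We write $\xc_A$ for the tokens with indices in $A\subseteq V$. Given a size $m\in\{1,\dots,D\}$, draw a \emph{mask} $\Mcal$ uniformly among the $m$-element subsets of $V$, and let $\Rcal=V\setminus\Mcal$ index the visible tokens. Then draw a \emph{target} $j$ uniformly from $\Mcal$. Probability and expectation under this draw are denoted by $\mathbb{P}_m$ and $\mathbb{E}_m$, with $\xc$ held fixed. The \emph{score} of a model $p_\theta$ at size $m$ is
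\begin{equation}
\Scal_\theta(\xc;m)
=\frac1m\,\mathbb{E}_m\Big[\sum_{i\in\Mcal}\log p_\theta(x_i\mid\xc_\Rcal)\Big]
=\mathbb{E}_m\big[\log p_\theta(x_j\mid\xc_\Rcal)\big].
\label{eq:score}
\end{equation}
This is the score function of \citet{moreno2023}.\footnote{They give two expressions for it. The first writes the context as $\Rcal(1:D-j)$, which we read as all of $\Rcal$, in agreement with the second.}

\section{A symmetry perspective, theory, and analysis}

Our aim is to express the cumulative score through marginal densities and find out which of them survive.

\paragraph{Marginal likelihood.} Let $p_\theta(\xc)=\int p_\theta(\xc\mid\zc)p(\zc)\,\mathrm{d}\zc$ be the density of a latent variable model with respect to a product of $\sigma$-finite measures, such as counting or Lebesgue measures. Integrating out the tokens outside $A$ gives the marginal $p_\theta(\xc_A)$. We set
\[
\ell(A)=\log p_\theta(\xc_A),
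\]
so that $\ell(V)$ is the \textsc{lml} and $\ell(\emptyset)=0$. The latent variable plays no further part, and any joint density will do.

\paragraph{Masking and conditional probabilities.} By definition, the model's conditionals are ratios of its marginals:
\begin{equation}
\log p_\theta(x_j\mid\xc_\Rcal)=\ell(\Rcal\cup\{j\})-\ell(\Rcal).
\label{eq:ratio}
\end{equation}
We work at an observation whose marginals are positive and finite. This says exactly that all the log-conditionals are defined and finite. Appendix~B deals with the remaining observations.

\paragraph{The role of symmetry.} Eq.~\ref{eq:ratio} turns the cumulative score into a linear combination of the numbers $\ell(A)$. The sets of a given intermediate size receive total weight $+1$ from one score and $-1$ from another. Since the masking favors no index, they share the resulting total of zero equally. This is a symmetry of the \emph{masks}, so the tokens need not be exchangeable. It yields the following statement.

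\begin{framed}
\begin{proposition}[\citealp{moreno2023}]
\label{prop:main}
--- Let $p_\theta$ be any joint density on $D\geq1$ tokens, and let $\xc$ be an observation with positive, finite marginals. Then the scores in Eq.~\ref{eq:score} satisfy
\begin{equation}
\log p_\theta(\xc)=\sum_{m=1}^{D}\Scal_\theta(\xc;m).
\label{eq:main}
\end{equation}
Proof: See Appendix A.
\end{proposition}
\end{framed}

For an i.i.d.\ dataset, adding Eq.~\ref{eq:main} over the observations gives the \textsc{lml} of the dataset.

\subsection{Formal results in a small example}

The cancellation is visible in full for three tokens. Abbreviating $\ell(\{1,2\})$ to $\ell_{12}$, and so on, we have
\begin{align*}
\Scal_\theta(\xc;1)&=\ell_{123}-\tfrac13(\ell_{12}+\ell_{13}+\ell_{23}),\\
\Scal_\theta(\xc;2)&=\tfrac13(\ell_{12}+\ell_{13}+\ell_{23})-\tfrac13(\ell_1+\ell_2+\ell_3),\\
\Scal_\theta(\xc;3)&=\tfrac13(\ell_1+\ell_2+\ell_3).
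\end{align*}
The sum is $\ell_{123}$. The general proof does not need to find the fractions. It is enough that the three pairs are treated alike and have total weight $1-1$, and that the same is true of the three singletons.

\section{Related work}
\label{sec:related}

Eq.~\ref{eq:main} has been reached by several routes, summarized in Tab.~\ref{tab:proofs}. \citet{uria2014} converted an autoregressive loss, averaged over orderings, into a masked loss. Their calculation gives the identity when all conditionals come from one joint density. \citet[App.~A.2]{fong2020} used orderings to prove it for cross-validation, and \citet{moreno2023} transferred that proof from observations to tokens. The same route is taken by \citet[App.~A.6]{wu2026}. \citet{portamana2019} instead expanded the likelihood recursively into geometric means. For a finite vocabulary, \citet{jeon2025} derived an equivalent formula by integrating an information identity along a masking diffusion.

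\begin{table}[ht]
\centering
\caption{What each proof of Eq.~\ref{eq:main} uses beyond the definitions.}
\label{tab:proofs}
\smallskip
\small
\begin{tabular}{llll}
\toprule
\textsc{Route} & \textsc{Auxiliary object} & \textsc{Main step} & \textsc{Matching the weights}\\
\midrule
Orderings & all $D!$ orderings & chain rule & joint law of prefix and next index\\
Induction & averages over subsets & induction on size & double count, binomial identity\\
Recursion & nested geometric means & iterated product rule & regrouping by subsets\\
Diffusion & Markov process & integration in time & Beta function\\
\midrule
This paper & none & collecting terms & symmetry, no weight evaluated\\
\bottomrule
\end{tabular}
\end{table}

The second proof of \citet[App.~A.3]{fong2020} is the nearest to ours and also avoids orderings. It shows by induction that a partial sum of scores is an average of log-marginals. The inductive step counts the repetitions of each subset and uses $m\binom Dm=(D-m+1)\binom D{m-1}$. In expectation over $\xc$, this step becomes the familiar formula for increments of the average subset entropies of \citet{han1978}, which \citet{chen2025} obtain by a short re-indexing. Our proof rests on the same cancellation, but needs no formula for a partial sum or for an individual score.

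Eq.~\ref{eq:main} also says that the Shapley values of the game $\ell$ add up to $\ell(V)$, the property known as \emph{efficiency} \citep{shapley1953}. We do not assume this property, but we take two ideas from that literature. Efficiency can be checked by balancing the coefficient of each coalition \citep{weber1988}, and symmetry makes coefficients depend only on coalition size \citep{shapley1953,dubey1981}. We combine them so that the balance is checked for a whole size at once, where it reads $1-1=0$. We have not seen Eq.~\ref{eq:main} proved this way, although so elementary an argument may be folklore among game theorists.

\section{Discussion and outlook}

The cumulative \textsc{mpt} score equals the \textsc{lml} because every intermediate log-marginal is added and subtracted with the same weight. To see this, one needs to know only that each score is an average, that each mask size occurs once, and that the masking ignores the names of the indices.

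\paragraph{Limitations.} The gain is modest, since the best earlier proofs are already short. Their counting steps can also be replaced by appeals to symmetry, after which their length is comparable to ours. Our claim of simplicity concerns the ingredients in Tab.~\ref{tab:proofs}, and we claim neither a new identity nor a new mechanism behind it. As in the original proposition, the conditionals must come from a single joint density. The empirical findings of \citet{moreno2023} on fixed masking rates and approximate conditionals lie outside that proposition and are not proved here.

\paragraph{Relevance for Bayesian models.} The proof does not depend on what a token represents. Taking the tokens to be the observations of a dataset, and $\zc$ to be a shared parameter, gives the cross-validation identity of \citet[Proposition~2]{fong2020} with no change to the argument.

\bigskip
\begin{center}
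{\Large\texttt{Appendix}}
\end{center}
\hrule
\medskip

\noindent Appendix~A contains the whole proof. Appendix~B concerns only observations at which some logarithm is infinite or undefined.

\section*{A~~~Proof of Proposition~\ref{prop:main}}

\emph{Proof.} Substitute Eq.~\ref{eq:ratio} into Eq.~\ref{eq:score} and collect terms:
\[
\sum_{m=1}^{D}\Scal_\theta(\xc;m)=\sum_{A\subseteq V}c_A\,\ell(A),
\qquad
c_A=\sum_{m=1}^{D}\Big(\mathbb{P}_m\big(\Rcal\cup\{j\}=A\big)-\mathbb{P}_m\big(\Rcal=A\big)\Big).
\]
Fix $0<k<D$. The coefficients $c_A$ with $|A|=k$ are \emph{equal}, because renaming the indices leaves every $\mathbb{P}_m$ unchanged. They \emph{add up to} $1-1=0$, because $\Rcal\cup\{j\}$ has size $k$ exactly when $m=D-k+1$, and $\Rcal$ has size $k$ exactly when $m=D-k$. So they all vanish. Finally, $\ell(\emptyset)=0$, and $c_V=1$ since $\Rcal\cup\{j\}=V$ exactly when $m=1$, while $\Rcal$ is never $V$. The sum is therefore $\ell(V)=\log p_\theta(\xc)$. \hfill$\square$

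\section*{B~~~Degenerate observations}

For discrete tokens, $p_\theta(\xc)\leq p_\theta(\xc_A)\leq1$, so Proposition~\ref{prop:main} applies whenever $p_\theta(\xc)>0$. For general densities, each marginal is integrable and hence finite almost everywhere, and the event $\{p_\theta(\xc_A)=0\}$ has model probability zero. The proposition thus applies at almost every $\xc$ with $p_\theta(\xc)>0$.

Suppose now that $p_\theta(\xc)=0$ and that the marginals are finite. Give the conditional densities with vanishing denominator any values in $[0,\infty)$. Choose a largest set $\Rcal$ with $p_\theta(\xc_\Rcal)>0$, which exists because the empty set qualifies. Then $\Rcal\neq V$, and $p_\theta(x_j\mid\xc_\Rcal)=0$ for every $j\notin\Rcal$. These terms have positive weight in the cumulative score, so both sides of Eq.~\ref{eq:main} equal $-\infty$. Hence the identity holds at every discrete observation and at almost every continuous one.

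\end{document}
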